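# Latent dynamics and entropy of stationary decorated graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decorated graphon describes an exchangeable temporal network through latent variables that are fixed in time, even when the nodes themselves change. We ask what these variables conceal when the network is stationary. For every stationary network generated by a decorated graphon, we show that time acts on the latent space by a measure-preserving map, and that the entropy of this map is the coefficient of $n$ in the entropy rate of the network on $n$ nodes. For continuous graphons on a compact latent space with entropy-expansive dynamics, we determine the entropy rate up to $o(1)$. The constant term measures label switching, and its possible magnitudes are exactly the logarithmic Mahler measures of integer polynomials. Finally, without any continuity or mixing assumption, we find the sharp exponential growth rate, in the number of snapshots, of the number of blocks $k=o(n)$ needed for consistent estimation. A fixed partition works for all observation lengths if and only if the latent map has discrete spectrum.

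## 1 Introduction

Participants in a contact network rarely keep one role throughout a long study. Staff change teams, patients move between rooms, and students change friends. Dufour and Olhede (2026) observe that exchangeable temporal networks can nevertheless be represented with static latent variables, by assigning to each pair of latent positions a law on binary time series. They estimate this decorated graphon by summarizing each edge and then fitting one block partition to the whole record. Their guarantees assume that the graphon is a block model or is Hölder smooth. The representation itself gives no such guarantee, since one static variable may encode the entire life of a node. This raises the question studied here: can the motion hidden in the latent variables be read from the law of the network, and for how long can an estimator ignore it?

Earlier structure theory for exchangeable graph processes mostly concerns the Markov case (Crane, 2015, 2016). Xu and Zhu (2020) start from stationary node states and derive recurrence properties of the resulting graphs. Matias and Miele (2017) study block models with Markov memberships, and show that relabeling the blocks between snapshots obstructs identifiability. For a single snapshot, the leading term of the entropy of an exchangeable graph is classical (Aldous, 1985; Janson, 2013, Theorem D.5), and Skeja and Olhede (2023) estimate it. Hatami and Norine (2013) treat the case where that term vanishes. Loehde-Woolard and Meyer (2026) give remainder bounds, of order $n$ for static block models. We know of no work that identifies the lower-order terms for general temporal networks.

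We show that stationarity induces a measure-preserving map $S$ of the latent space. Under continuity and expansiveness conditions (Assumption 2), the entropy rate $h_n$ of the network on $n$ nodes satisfies
$$
h_n=\binom n2 h_E+n\,h_V-h_\Gamma+o(1).
$$
Here $h_E$ is the entropy rate of an edge given its endpoints, and $h_V$ is the Kolmogorov–Sinai entropy of $S$. The constant $h_\Gamma$ is the entropy of the action of time on the symmetry group of the graphon. The first two coefficients are identified for every stationary decorated graphon. The third is arithmetically constrained: $e^{h_\Gamma}$ is always a Mahler measure, and every Mahler measure occurs.

The same map governs block estimation. For ergodic $S$, consistent estimation from $T$ snapshots with $k=o(n)$ blocks is possible when $T^{-1}\log k$ stays above $h_V$, and impossible when it stays below. The estimator of Dufour and Olhede, with a model-free first stage, attains this threshold. We also give the threshold for nonergodic $S$, and characterize the networks for which no restriction on $T$ is needed.

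Several ingredients come from elsewhere. The construction of $S$ is an application of uniqueness for twin-free graphons (Borgs, Chayes and Lovász, 2010; Kunszenti-Kovács, 2019). Compactness of graphon symmetry groups is studied by Lovász and Szegedy (2015). The connection between group automorphisms and Mahler measure is due to Yuzvinskii (1965, 1967), and its link with Lehmer's problem to Lind (1977). Our estimation theorem is a statistical counterpart of the covering-number characterizations of entropy (Katok, 1980) and of discrete spectrum (Ferenczi, 1997; Huang, Wang and Ye, 2019).

Section 2 constructs the latent dynamics and Section 3 states the main results. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the supplement.

## 2 From Stationary Graph Sequences to Latent Dynamics

Let $\mathcal K=\{0,1\}^{\mathbb Z}$, with shift $(\sigma a)_t=a_{t+1}$. A *decorated graphon* is a symmetric measurable map $W:\Omega^2\to\mathcal P(\mathcal K)$, where $(\Omega,\mu)$ is a standard probability space. To generate a network, draw $\xi_1,\xi_2,\ldots$ independently from $\mu$. Given these variables, draw $A_{ij}=A_{ji}\sim W(\xi_i,\xi_j)$ independently for $i<j$. We write $G_n^{(t)}$ for the snapshot at time $t$ on the first $n$ nodes, and $G_n=(G_n^{(t)})_{t\in\mathbb Z}$ for the whole history.

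**Assumption 1 (Stationarity).** The network is generated by a decorated graphon, and $G_n$ is stationary in time for every $n$.

Two-sided time is only a convenience. A stationary one-sided network generated by a decorated graphon has a two-sided extension that is exchangeable and independent over disjoint node sets. The Aldous–Hoover theorem represents it as above (Kallenberg, 2005). Assumption 1 does not require the individual laws $W(x,y)$ to be stationary.

For bounded measurable $\varphi$ on $\mathcal K$ and $g$ on $\Omega$, put
$$
W_\varphi(x,y)=\int\varphi\,dW(x,y),\qquad W_\varphi g(x)=\int W_\varphi(x,y)g(y)\,d\mu(y).
$$

**Definition 2.1 (Reduced graphon).** The graphon $W$ is *reduced* if the functions $W_\varphi g$, with $\varphi$ a cylinder indicator and $g$ bounded, generate the $\sigma$-algebra of $\Omega$ up to null sets. Equivalently, the row map $x\mapsto(W_\varphi(x,\cdot))_\varphi$, with coordinates in $L^2(\mu)$, is injective off a null set.

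Each operator $W_\varphi$ is self-adjoint, so its kernel is measurable in both variables with respect to the $\sigma$-algebra that these functions generate. Passing to that quotient gives a reduced graphon generating the same network. From now on $W$ is reduced.

**Proposition 2.1.** *Assumption 1 holds if and only if there is an invertible measure-preserving map $S$ of $(\Omega,\mu)$ such that*
$$
W(Sx,Sy)=\sigma_*W(x,y)\quad\text{for almost every }(x,y). \tag{1}
$$
*Every invertible measure-preserving map of a standard probability space arises in this way from some reduced graphon.*

We call $S$ the *latent dynamics*, and regard $S^t\xi_i$ as the state of node $i$ at time $t$. The identity satisfies (1) exactly when almost all edge laws are stationary. In general, $S$ is determined only up to composition with a symmetry of $W$. For example, in a static model with two interchangeable blocks, both the identity and the swap satisfy (1). Our results hold for any choice of $S$.

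## 3 A General Theory for Stationary Graph-Valued Processes

### 3.1 The Entropy Rate of the Network

Logarithms are natural, and a superscript $[T]$ denotes restriction to times $0,\ldots,T-1$. Define
$$
h_n=\lim_{T\to\infty}\frac1T H(G_n^{[T]}),\qquad
h_E=\lim_{T\to\infty}\frac1T H(A_{12}^{[T]}\mid\xi_1,\xi_2).
$$
By subadditivity, both limits exist and equal the corresponding infima. The number $h_n$ is also the smallest expected logarithmic loss in forecasting a snapshot from its entire past. Let $h_V\in[0,\infty]$ be the Kolmogorov–Sinai entropy of $S$.

**Theorem 3.1.** *Under Assumption 1, we have $0\le h_n-\binom n2h_E\le nh_V$ for every $n$, and*
$$
\lim_{n\to\infty}\frac1n\left(h_n-\binom n2h_E\right)=h_V .
$$

Thus $h_V$ is determined by the law of the network, although $S$ is not. It is the price, per node and per snapshot, that a forecaster pays for not knowing the latent variables. When $h_V$ is finite, the theorem leaves a remainder $o(n)$. This cannot be improved in general (Section C).

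### 3.2 Regular Latent Dynamics and the Constant Term

For a homeomorphism $S$ of a compact metric space $(\Omega,d)$, let
$$
d_T(x,x')=\max_{0\le t<T}d(S^tx,S^tx').
$$
A set is *$\delta$-separated* if its distinct points are at distance greater than $\delta$.

**Assumption 2 (Regularity).** The following conditions hold.

- $\Omega$ is a compact metric space and $\mu$ has full support.
- $W$ is continuous for the weak topology, and $W(x,\cdot)\ne W(x',\cdot)$ whenever $x\neq x'$.
- $S$ is a measure-preserving homeomorphism satisfying (1), and it is *entropy expansive*. That is, for some $\varepsilon_0>0$ and every $\delta>0$, we have $\log s_T(\delta)=o(T)$, where $s_T(\delta)$ is the largest size of a $\delta$-separated set of diameter at most $\varepsilon_0$ in $(\Omega,d_T)$.

The last condition goes back to Bowen (1972), and does not depend on the choice of compatible metric. It says that a trajectory known to some fixed accuracy has no entropy left at finer scales. Assumption 2 implies Assumption 1, and imposes no mixing on nodes or edges.

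Let $\Gamma$ be the group of measure-preserving homeomorphisms $\gamma$ of $\Omega$ such that $W(\gamma x,\gamma y)=W(x,y)$ for all $x,y$. It is compact in the uniform topology, and time acts on it by the automorphism
$$
\alpha(\gamma)=S\gamma S^{-1}.
$$
We call the topological entropy $h_\Gamma$ of $\alpha$ the *label-switching entropy*.

**Theorem 3.2.** *Under Assumption 2, the entropies $h_V$ and $h_\Gamma$ are finite, and*
$$
h_n=\binom n2h_E+nh_V-h_\Gamma+o(1)\qquad(n\to\infty).
$$

The nodes produce information at rate $nh_V$. A large network reveals all of it, except for a relabeling common to all nodes. That relabeling may itself vary with time, and $h_\Gamma$ is the rate at which it can do so.

For a nonzero integer polynomial $p(u)=c\prod_j(u-u_j)$, the *Mahler measure* is $M(p)=|c|\prod_j\max(1,|u_j|)$.

**Theorem 3.3.** *The set of values taken by $h_\Gamma$ over all graphons satisfying Assumption 2 is exactly*
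$$
\{\log M(p):0\ne p\in\mathbb Z[u]\}.
$$
*If, in addition, $\Omega$ is totally disconnected, then $e^{h_\Gamma}$ is an integer.*

**Remark 3.1 (Lehmer's problem).** The coefficients $h_E$ and $h_V$ take a continuum of values, whereas $h_\Gamma$ lies in a countable set. Its positive values are bounded away from zero if and only if the Mahler measures greater than one are bounded away from one. This is the problem of Lehmer (1933). His polynomial of degree ten gives a network with $h_\Gamma=0.1623\ldots$

### 3.3 Estimation with a Fixed Block Partition

We return to Assumption 1 alone. To compare edge laws without a parametric family, index the coordinates of $\ell^2$ by nonempty binary words $w$, and set
$$
\Phi(a)=\big(2^{-|w|}\mathbf 1\{a_0\cdots a_{|w|-1}=w\}\big)_w .
$$
Then $\|\Phi(a)\|^2=1/3$, and distances between means of $\Phi$ metrize weak convergence of one-sided laws. The target of estimation is
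$$
\theta_{ij}^t=\int\Phi(\sigma^ta)\,W(\xi_i,\xi_j)(da),\qquad 0\le t<T,\quad i\ne j .
$$
Its first two coordinates determine the probability of the edge at time $t$.

The edge summary $\lambda_{ij}^t$ is $\Phi(\sigma^tA_{ij})$ with the unobserved coordinates, those with $|w|>T-t$, set to zero. We put $\theta_{ii}=\lambda_{ii}=0$ and measure arrays by
$$
\|u\|^2=\frac1{n^2T}\sum_{i,j\le n}\sum_{t<T}\|u_{ij}^t\|_{\ell^2}^2 .
$$

A *$k$-block array* has the form $u_{ij}^t=Q^t_{z(i)z(j)}$ for some $z:[n]\to[k]$. Its block parameters may vary arbitrarily with time, but its partition is fixed. The least-squares estimator $\hat\theta$ of Dufour and Olhede (2026), applied to our summaries, is a $k$-block array closest to $\lambda$.

By a *$k$-block estimator* we mean any random $k$-block array $\tilde\theta$, even one that uses the latent variables. It is *consistent* if $\mathbb E\|\tilde\theta-\theta\|^2\to0$.

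Let $h^*$ be the supremum of the entropies of $S$ under $\mu(\cdot\mid B)$, over invariant sets $B$ of positive measure. For ergodic $S$, this equals $h_V$. Recall that $S$ has *discrete spectrum* if the eigenfunctions of $f\mapsto f\circ S$ span a dense subspace of $L^2(\mu)$.

**Theorem 3.4.** *Suppose Assumption 1 holds. Let $n$, $T=T_n$ and $k=k_n$ tend to infinity, with $k=o(n)$.*

1. *If $\liminf T^{-1}\log k>h^*$, then $\hat\theta$ is consistent.*
2. *If $\limsup T^{-1}\log k<h^*$, then every $k$-block estimator satisfies $\liminf\mathbb E\|\tilde\theta-\theta\|^2>0$.*
3. *If $S$ has discrete spectrum, then $\hat\theta$ is consistent however fast $T$ grows. Otherwise, given $(k_n)$, no $k$-block estimator is consistent when $T_n$ grows sufficiently fast.*

When $0<h^*<\infty$, the longest record that $o(n)$ fixed blocks can describe therefore has length $(1+o(1))\log n/h^*$. With $k=\lceil\sqrt n\rceil$, the limit is half as long.

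**Remark 3.2 (Refitting).** Suppose $h^*<\infty$ and choose $c>0$ with $ch^*<1$. By part 1 and stationarity, fitting $\hat\theta$ separately on windows of length $\lfloor c\log k\rfloor$ is consistent for every record at least that long. The latent entropy thus tells us how often the nodes need to be reclustered.

## 4 Example Applications

### 4.1 Markov Edges and Individual Rhythms

Consider the $M$-Markov chain graphons of Dufour and Olhede (2026), with each chain started in equilibrium. We may take $S$ to be the identity. Theorem 3.1 gives $h_n=\binom n2h_E$ exactly, and Theorem 3.4 imposes no restriction on the growth of $T$.

The same conclusions hold when each node has its own phase in a rhythm of common frequency, rational or not. In that case $S$ is a factor of a rotation, so it has discrete spectrum and zero entropy. The estimator does not need to know the frequency.

### 4.2 Dynamic Block Models

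Let the nodes carry independent copies of a stationary membership process on $\{1,\ldots,K\}$, in which every label has positive probability. Given the memberships, the edges are independent two-state chains. An edge moves from time $t-1$ to time $t$ with transition matrix $R_{ab}=R_{ba}$, where $a,b$ are the memberships of its endpoints at time $t$.

**Proposition 4.1.** *Suppose that every $R_{ab}$ has positive entries, and that the lists $(R_{ab})_b$ are distinct for distinct $a$. Then Assumption 2 holds, $h_V$ is the entropy rate of the membership process, and for some integer $q\ge1$,*
$$
h_n=\binom n2h_E+nh_V-\log q+o(1).
$$

The membership process need not be Markov or ergodic.

For an explicit case, take two equally likely blocks, and let each node switch independently with probability $r\in(0,1)$ at each step. Given the memberships, let edges appear independently with probability $p$ within blocks and $p'\neq p$ between blocks, where $p,p'\in(0,1)$. Writing $\eta$ for the binary entropy function, we obtain
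$$
h_n=\binom n2\frac{\eta(p)+\eta(p')}2+n\,\eta(r)-\mathbf 1\{r=\tfrac12\}\log2+o(1). \tag{2}
$$
The threshold of Theorem 3.4 is at $T=\log k/\eta(r)$, whatever the contrast between $p$ and $p'$.

## 5 Discussion

Static latent variables represent a stationary network by storing the history of each node. The resulting dynamics can be read in two ways: as the linear term of the forecasting loss, and as the growth of the number of blocks needed for estimation. Fixed partitions remain adequate over arbitrarily long records precisely when the latent motion is almost periodic in $L^2$.

The results have limits. The graphon is fixed as $n$ grows, so sparse regimes are not covered. Assumption 1 excludes a random environment shared by all nodes. The entropy expansion takes $T\to\infty$ before $n\to\infty$. Theorem 3.4 gives no convergence rate and does not decide the boundary case $T^{-1}\log k\to h^*$. Finally, when $h_V=\infty$, Theorem 3.1 shows that the second term is superlinear but does not identify its order.

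---

# Supplement

Section A proves the general results, and Section B treats the examples. Section C shows that the remainder in Theorem 3.1 is optimal.

For a finite partition $P$ of $\Omega$, we write $P(x)$ for the cell containing $x$. The sequence $(P(S^tx))_{0\le t<T}$ is the *name* of $x$, and $h(S,P)$ is its entropy rate under $\mu$. Standard facts about entropy can be found in Downarowicz (2011).

## A Proofs of the General Results

### A.1 Existence of the Latent Dynamics

**Proof of Proposition 2.1.** If (1) holds, then $(S\xi,\sigma A)$ has the law of $(\xi,A)$, so the network is stationary.

Conversely, stationarity says that the reduced graphons $\sigma_*W$ and $W$ generate the same infinite array $A$. Given $A$, draw latent sequences $\xi$ for $\sigma_*W$ and $\xi'$ for $W$ independently from their conditional laws. The sequence $U_i=(\xi_i,\xi_i')$ is exchangeable. By de Finetti's theorem, it is conditionally i.i.d. from a random measure $\rho$. Both marginals of $\rho$ equal $\mu$ almost surely.

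Fix a cylinder indicator $\varphi$, and set
$$
D\big((x,x'),(y,y')\big)=(\sigma_*W)_\varphi(x,y)-W_\varphi(x',y').
$$
The $n\times n$ matrix $D_n=(D(U_i,U_j))$, with its diagonal set to zero, is the difference of the two zero-diagonal matrices with entries
$$
\varphi(A_{ij})-W_\varphi(\xi'_i,\xi'_j)\qquad\text{and}\qquad\varphi(A_{ij})-(\sigma_*W)_\varphi(\xi_i,\xi_j).
$$
Given its own latent sequence, each of these has independent, centered, bounded entries above the diagonal. The expected trace of its fourth power is therefore $O(n^3)$. The triangle inequality for the Schatten 4-norm gives $\mathbb E\operatorname{tr}D_n^4=O(n^3)$. Dividing by $n^4$ and letting $n\to\infty$, we get
$$
\mathbb E\iint\Big(\int D(u,v)D(v,u')\,d\rho(v)\Big)^2d\rho(u)\,d\rho(u')=0 .
$$
A self-adjoint operator whose square vanishes is zero. Hence, almost surely, $D=0$ holds $\rho\otimes\rho$-almost everywhere.

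Fix one realization of $\rho$ for which this holds for all the countably many $\varphi$. For $\rho$-almost every $(x,x')$, the row of $x$ in $\sigma_*W$ and the row of $x'$ in $W$ agree as elements of $L^2(\rho)$. Both row maps are injective off null sets. Thus $\rho$ is carried by the graph of a measurable bijection $S$ between sets of full measure. This map preserves $\mu$ and satisfies (1).

For the last assertion, take a Borel injection $\iota:\Omega\to[1/4,3/4]$ and let
$$
W(x,y)=\bigotimes_{t\in\mathbb Z}\operatorname{Bernoulli}\big(\iota(S^tx)\iota(S^ty)\big).
$$
Then (1) holds. For $\varphi(a)=a_0$, the function $W_\varphi1$ is a positive multiple of $\iota$, so $W$ is reduced. ∎

### A.2 The Linear Term

For a finite partition $P$, let $X^{(t)}=(P(S^t\xi_i))_{i\le n}$ and $X=(X^{(t)})_{t\in\mathbb Z}$. The processes $X$ and $G_n$ are jointly stationary. Put
$$
E_n(P)=\inf_T\frac1TH(X^{[T]}\mid G_n),\qquad F_n(P)=\inf_T\frac1TH(G_n^{[T]}\mid X).
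$$
Both infima are limits, by subadditivity.

Pinsker's formula states that the joint entropy rate of two jointly stationary finite-valued processes equals the rate of one plus the conditional rate of the other given the entire first process. Applying it in both orders gives
$$
h_n+E_n(P)=n\,h(S,P)+F_n(P). \tag{A.1}
$$

Conditional independence of the edges gives $F_n(P)\ge\binom n2h_E$. Let $(P_r)$ be any increasing sequence of finite partitions generating the $\sigma$-algebra of $\Omega$. Then $h(S,P_r)\uparrow h_V$. Interchanging the infima over $r$ and $T$, and using martingale convergence, also gives $F_n(P_r)\downarrow\binom n2h_E$.

The quantity $E_n(P)$ increases under refinement, and any $P$ can begin such a sequence. Hence, when $h_V<\infty$,
$$
\Delta_n:=\binom n2h_E+nh_V-h_n=\sup_PE_n(P). \tag{A.2}
$$

**Proof of Theorem 3.1.** Conditioning on $\xi$ gives $h_n\ge\binom n2h_E$. The upper bound follows from (A.1) along $(P_r)$, since $E_n\ge0$.

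For fixed $P$, equation (A.1) and the choice $T=1$ in the definition of $E_n(P)$ give
$$
h_n-\binom n2h_E\ge n\,h(S,P)-H(X^{(0)}\mid G_n).
$$
The last term is $o(n)$ by Lemma A.1. Divide by $n$, let $n\to\infty$, and take the supremum over $P$. ∎

**Lemma A.1.** *For every finite partition $P$, we have $H(P(\xi_1),\ldots,P(\xi_n)\mid G_n)=o(n)$.*

**Proof.** By the law of large numbers conditional on $\xi_1$,
$$
\frac1m\sum_{j=2}^{m+1}\varphi(A_{1j})g(\xi_j)\longrightarrow W_\varphi g(\xi_1)\quad\text{almost surely}.
$$
Since $W$ is reduced, $P(\xi_1)$ is almost surely a function of $(A_{1j},\xi_j)_{j\ge2}$. Given $\delta>0$, martingale convergence therefore provides $m$ and a finite partition $P'$ refining $P$ such that
$$
H\big(P(\xi_1)\mid (A_{1j},P'(\xi_j))_{2\le j\le m+1}\big)\le\delta .
$$
Now reveal $P'(\xi_1),\ldots,P'(\xi_m)$, and apply this bound to each remaining node by exchangeability. The entropy in the lemma is at most $m\log|P'|+n\delta$. ∎

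### A.3 The Constant Term

Suppose Assumption 2 holds. By continuity and full support, (1) holds everywhere. Choose a metric $d_{\rm w}$ for weak convergence, and use the metric
$$
d(x,x')=\sup_y d_{\rm w}\big(W(x,y),W(x',y)\big)
$$
on $\Omega$. It is continuous and separates points, so it induces the topology of $\Omega$. From now on, $\varepsilon_0$ and $s_T$ refer to this metric.

The group $\Gamma$ is a closed group of isometries of $(\Omega,d)$. It is therefore compact for the bi-invariant metric $d(\gamma,\gamma')=\sup_xd(\gamma x,\gamma'x)$. Equation (1) shows that $\alpha$ maps $\Gamma$ onto itself. Since $S^t\gamma=\alpha^t(\gamma)S^t$, we have
$$
d_T(\gamma,\gamma'):=\max_{0\le t<T}d(\alpha^t\gamma,\alpha^t\gamma')=\sup_xd_T(\gamma x,\gamma'x),
$$
and this metric is also bi-invariant.

Write $N_T(Y,\varepsilon)$ for the largest size of an $\varepsilon$-separated subset of $(Y,d_T)$. A set of that size is an $\varepsilon$-net. By the definition of topological entropy,
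$$
h_\Gamma=\sup_{\varepsilon>0}\limsup_{T\to\infty}\frac1T\log N_T(\Gamma,\varepsilon).
$$

**Proof of Theorem 3.2.** Let $P_0$ be a finite partition into sets of diameter at most $\varepsilon_0$. Then $N_T(\Omega,\delta)\le|P_0|^Ts_T(\delta)$. Thus $S$ has finite topological entropy, and $h_V<\infty$. By (A.2), it remains to show that $\Delta_n\to h_\Gamma<\infty$. Write $\xi=(\xi_1,\ldots,\xi_n)$.

*Step 1: Lower bound.* Fix $\varepsilon>0$. Take finite partitions $P$ of $\Omega$ and $P_\Gamma$ of $\Gamma$ into sets of diameter at most $\varepsilon$. Let $\gamma$ be Haar distributed and independent of $(\xi,G_n)$, and let $X_\gamma$ be the list of names of $\gamma\xi_1,\ldots,\gamma\xi_n$. Since $(\gamma\xi,G_n)$ has the law of $(\xi,G_n)$,
$$
H(X^{[T]}\mid G_n)=H(X_\gamma\mid G_n)\ge H(X_\gamma\mid G_n,\xi)=H(X_\gamma\mid\xi).
$$

Call a time $t$ *bad* if $\{S^t\xi_i\}_{i\le n}$ is not an $\varepsilon$-net of $(\Omega,d)$. The probability $q_n$ of this event does not depend on $t$, and it tends to zero because $\mu$ has full support. Let $Y$ list the cells $P_\Gamma(\alpha^t\gamma)$ at the bad times $0\le t<T$. Then $H(Y\mid\xi)\le Tq_n\log|P_\Gamma|$.

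Fix $\xi$, and suppose that $\gamma$ and $\gamma'$ give the same value of $(X_\gamma,Y)$. At a time that is not bad, the isometries $\alpha^t\gamma$ and $\alpha^t\gamma'$ differ by at most $\varepsilon$ on an $\varepsilon$-net, hence by at most $3\varepsilon$ everywhere. At a bad time they differ by at most $\varepsilon$. Thus $d_T(\gamma,\gamma')\le3\varepsilon$.

Closed balls of radius $3\varepsilon$ have equal Haar measure, and $N_T(\Gamma,6\varepsilon)$ of them can be chosen disjoint. Given $\xi$, every value of $(X_\gamma,Y)$ therefore has probability at most $1/N_T(\Gamma,6\varepsilon)$. It follows that
$$
H(X_\gamma\mid\xi)\ge\log N_T(\Gamma,6\varepsilon)-Tq_n\log|P_\Gamma| .
$$
Divide by $T$, and let $T\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. This gives $\liminf\Delta_n\ge h_\Gamma$.

*Step 2: A coarse description of the trajectories.* Put $\varepsilon=\varepsilon_0/8$. Fix a window length $L$, and let $T$ be a multiple of $L$. Fix largest $\varepsilon$-separated subsets of $(\Gamma,d_L)$ and $(\Omega,d_L)$, to be used as nets. Let $\xi'$ be a conditionally independent copy of $\xi$ given $G_n$.

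For each window $0\le b<T/L$, define a symbol $Y_b$ as follows. If some $\gamma$ in the net of $\Gamma$ satisfies
$$
\max_{i\le n}d_L(S^{bL}\xi_i,\gamma S^{bL}\xi_i')\le2\varepsilon,
$$
let $Y_b$ be the first such element. Otherwise, let $Y_b$ list a nearest net point of $\Omega$ for each $S^{bL}\xi_i$.

Both $(S^{bL}\xi,\sigma^{bL}G_n)$ and $(S^{bL}\xi',\sigma^{bL}G_n)$ have the law of the model, and $d_L$ is uniformly equivalent to $d$. By Lemma A.2, for large $n$ the second case has probability at most $p_n=e^{-cn}$. Here $c>0$ does not depend on $b$ or $T$. Consequently,
$$
H(Y_b)\le\log N_L(\Gamma,\varepsilon)+\beta_n,\qquad
\beta_n=\eta(p_n)+np_n\log N_L(\Omega,\varepsilon)\longrightarrow0 .
$$
From $\xi'$ and $(Y_b)$, one can compute points $y_{it}$ such that $d(S^t\xi_i,y_{it})\le2\varepsilon$ for all $i\le n$ and $0\le t<T$.

*Step 3: Refining the description.* Fix $0<\delta\le\varepsilon_0/4$ and a largest $\delta$-separated subset of $(\Omega,d_T)$. Let $V_i$ be its first point within $\delta$ of $\xi_i$. Given $\xi'$ and $(Y_b)$, the point $V_i$ lies in a known $\delta$-separated set of diameter at most $4\varepsilon+2\delta\le\varepsilon_0$. It therefore has at most $s_T(\delta)$ possible values.

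For a finite partition $P$, let $\omega_P(\delta)$ be the supremum of $H(P(\xi_1)\mid V)$ over random points $V$ with $d(\xi_1,V)\le\delta$. We claim that $\omega_P(\delta)\to0$ as $\delta\to0$. Given $u<1/2$, choose compact subsets of the cells with total measure at least $1-u$. Once $2\delta$ is smaller than their mutual distances, $V$ determines $P(\xi_1)$ with error probability at most $u$. Fano's inequality then gives $\omega_P(\delta)\le\eta(u)+u\log|P|$, proving the claim.

Conditional independence gives $H(X^{[T]}\mid G_n)=H(X^{[T]}\mid G_n,\xi')$. Revealing first $(Y_b)$ and then $(V_i)$, we obtain
$$
H(X^{[T]}\mid G_n)\le\frac TL\big(\log N_L(\Gamma,\varepsilon)+\beta_n\big)+n\log s_T(\delta)+nT\omega_P(\delta).
$$
Keep $n$ fixed, divide by $T$, and let $T\to\infty$ and then $\delta\to0$. The resulting bound on $E_n(P)$ does not depend on $P$, so it also bounds $\Delta_n$. Combining it with Step 1 gives, for every $L$,
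$$
h_\Gamma\le\liminf_n\Delta_n\le\limsup_n\Delta_n\le\frac1L\log N_L(\Gamma,\varepsilon_0/8). \tag{A.3}
$$
In particular, $h_\Gamma$ is finite. The upper limit of the right side as $L\to\infty$ is at most $h_\Gamma$, which completes the proof. ∎

**Lemma A.2.** *Under Assumption 2, for every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$. If $(\xi,G_n)$ and $(\xi',G_n)$ both have the law of the model, then with probability at least $1-e^{-cn}$ there exists $\gamma\in\Gamma$ with $\max_{i\le n}d(\xi_i,\gamma\xi_i')\le\varepsilon$.*

**Proof.** Choose dense sequences $(\varphi_r)$ and $(g_s)$ in the unit balls of $C(\mathcal K)$ and $C(\Omega)$. Call $x\in\Omega^n$ *$m$-typical* for an array $A$ if $n\ge m$ and, for all $r,s\le m$, the following three quantities are at most $1/m$:
$$
\Big|\frac1n\sum_jg_s(x_j)-\int g_s\,d\mu\Big|, \tag{A.4}
$$
$$
\max_i\Big|\frac1n\sum_{j\ne i}\varphi_r(A_{ij})g_s(x_j)-W_{\varphi_r}g_s(x_i)\Big|, \tag{A.5}
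$$
$$
\max_{u,v\in[-1,1]^n}\Big|\frac1{n^2}\sum_{i\ne j}u_iv_j\big(\varphi_r(A_{ij})-W_{\varphi_r}(x_i,x_j)\big)\Big|. \tag{A.6}
$$
For fixed $m$, Hoeffding's inequality shows that $\xi$ and $\xi'$ are both $m$-typical, except with probability exponentially small in $n$. For (A.5), condition on the latent variable of node $i$. For (A.6), condition on all latent variables and take a union bound over the $4^n$ pairs of sign vectors.

It suffices to show that, for some $m$, any two $m$-typical labelings of one array satisfy the conclusion. Suppose instead that there is a counterexample $(n,A,x,x')$ for every $m$. Along a subsequence, the empirical measures of the pairs $(x_i',x_i)$ converge weakly to a measure $\rho$. By (A.4), both marginals of $\rho$ equal $\mu$.

Apply (A.6) to both labelings and subtract. In the limit, the continuous kernel
$$
\big((y',y),(z',z)\big)\longmapsto W_{\varphi_r}(y,z)-W_{\varphi_r}(y',z')
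$$
has zero $\rho\otimes\rho$-integral against every product of two continuous functions. Hence $W(y,z)=W(y',z')$ whenever $(y',y)$ and $(z',z)$ lie in the support of $\rho$.

This support projects onto $\Omega$ in each coordinate. If it contains both $(y',y_1)$ and $(y',y_2)$, then $W(y_1,\cdot)=W(y_2,\cdot)$, so $y_1=y_2$. The same argument applies with the coordinates exchanged. The support is thus the compact graph of a bijection $\gamma$, which is necessarily a homeomorphism. It preserves $\mu$ and $W$, so $\gamma\in\Gamma$.

Each counterexample has an index $i$ with $d(x_i,\gamma x_i')>\varepsilon$. Along a further subsequence, $x_i\to y$ and $x_i'\to y'$, where $y\ne\gamma y'$. For every continuous $g$, weak convergence to $\rho$ gives
$$
\frac1n\sum_j|g(x_j)-g(\gamma x_j')|\longrightarrow0 .
$$
By density, (A.5) tends to zero for any fixed continuous test functions. Apply it to $x$ with $g$, and to $x'$ with $g\circ\gamma$. We obtain
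$$
W_\varphi g(y)=W_\varphi(g\circ\gamma)(y')=W_\varphi g(\gamma y')
$$
for all continuous $\varphi$ and $g$. Hence $W(y,\cdot)=W(\gamma y',\cdot)$, contradicting $y\ne\gamma y'$. ∎

### A.4 The Values of the Label-Switching Entropy

We use three published facts about compact metrizable groups.

**(F1)** The entropy of an automorphism is the sum of its entropies on a closed invariant normal subgroup and on the quotient (Yuzvinskii, 1965; Bowen, 1971).

**(F2)** A connected compact group modulo its center is a product of simple, connected, center-free compact Lie groups (Hofmann and Morris, 2013, Chapter 9).

**(F3)** Let $\mathbb T=\mathbb R/\mathbb Z$. For a nonzero integer polynomial $p(u)=\sum_jp_ju^j$, the shift on
$$
X_p=\Big\{x\in\mathbb T^{\mathbb Z}:\sum_jp_jx_{t+j}=0\text{ for all }t\Big\}
$$
has entropy $\log M(p)$. More generally, consider an automorphism of a compact abelian group whose dual is finitely generated as a $\mathbb Z[u^{\pm1}]$-module. Its entropy is either infinite or a finite sum of such numbers (Lind, Schmidt and Ward, 1990, Sections 3 and 4).

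**Proof of Theorem 3.3.** *Step 1: Small invariant subgroups have zero entropy.* Put $\varepsilon=\varepsilon_0/8$. Let $\Lambda$ be a closed subgroup of $\Gamma$ with $\alpha\Lambda=\Lambda$, contained in the $d$-ball of radius $\varepsilon/4$ about the identity. By invariance, it lies in the corresponding $d_T$-ball for every $T$.

Let $\delta<\varepsilon/2$. Multiplying an $\varepsilon$-separated subset of $\Gamma$ by a $\delta$-separated subset of $\Lambda$ gives distinct, $\delta$-separated products. By (A.3),
$$
N_T(\Gamma,\delta)\ge N_T(\Gamma,\varepsilon)N_T(\Lambda,\delta)\ge e^{Th_\Gamma}N_T(\Lambda,\delta).
$$
Since $h_\Gamma$ is finite, $\alpha$ has zero entropy on $\Lambda$.

*Step 2: Every value is a logarithmic Mahler measure.* Let $\Gamma^0$ be the identity component of $\Gamma$, and let $C$ be the center of $\Gamma^0$. By (F1), $h_\Gamma$ is the sum of the entropies on $\Gamma/\Gamma^0$, on $\Gamma^0/C$ and on $C$. All three are finite.

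The group $\Gamma/\Gamma^0$ is profinite. Its entropy is the supremum, over open normal subgroups $U$, of the exponential growth rate of the index of $U_T=\bigcap_{0\le t<T}\alpha^{-t}U$. The map $\alpha$ embeds $U_{T+1}/U_{T+2}$ in $U_T/U_{T+1}$. The positive integers $[U_T:U_{T+1}]$ are therefore nonincreasing, and so eventually constant. Each growth rate is the logarithm of an integer, and so is their finite supremum.

On $\Gamma^0/C$, the automorphism permutes the simple factors in (F2). An infinite orbit of factors would give a full shift over a Lie group of positive dimension, which has infinite entropy. Thus all orbits are finite. On the product over each orbit, $\alpha$ preserves the metric defined by the Killing form. Hence $\alpha$ is an isometry for a compatible metric on $\Gamma^0/C$, and its entropy there is zero.

The dual of $C$ is countable, so it is an increasing union of finitely generated submodules. Their annihilators are closed invariant subgroups decreasing to the identity. By compactness, one of them, say $\Lambda$, is small enough for Step 1. The entropy on $C$ then equals the entropy on $C/\Lambda$, to which (F3) applies.

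A positive integer is its own Mahler measure, and $M(pq)=M(p)M(q)$. Therefore $h_\Gamma=\log M(p)$ for some $p$. If $\Omega$ is totally disconnected, the connected orbits of $\Gamma^0$ are points. Then $\Gamma^0$ is trivial, and $e^{h_\Gamma}$ is an integer.

*Step 3: A graphon for each polynomial.* Given $p$, let $\Omega=X_p\times\{0,1\}$, with the product of Haar and uniform measure. Let $S$ shift the first coordinate and fix the second, which we call the type. Write $|v|$ for the distance from $v\in\mathbb T$ to zero, and define a continuous function on $\mathbb T$ by
$$
f(v)=1-v(1-v)^2,\qquad 0\le v\le1 .
$$
It equals one only at zero, and $f(v)=f(-v)$ only when $v=-v$ in $\mathbb T$.

Let the edge law be a product of Bernoulli laws over time. Between $(x,c)$ and $(y,c)$, the success probability at time $t$ is $(1+c)/2-|x_t-y_t|$. Between $(x,0)$ and $(y,1)$, it is $f(x_t-y_t)$. Extend $W$ by symmetry. It is continuous and satisfies (1).

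If two points $v,v'\in\Omega$ have equal rows, then $W(v,v)=W(v,v')=W(v',v')$. The diagonal value identifies the type, and the first equality then forces $v=v'$. Thus rows are distinct.

To check entropy expansiveness, use the metric $\sup_t2^{-|t|}|x_t-y_t|$ within each type and distance one between types. Choose $\varepsilon_0<1/(2\sum_j|p_j|)$. In a set of $d_T$-diameter at most $\varepsilon_0$, the differences from a fixed member lift, at times $0\le t<T$, to vectors in $[-\varepsilon_0,\varepsilon_0]^T$. These vectors satisfy the recurrence defined by $p$ over $\mathbb R$, because its left side is an integer of absolute value less than one. They therefore lie in a linear space of dimension at most $\deg p$.

A volume argument in that space covers them by a number of sets of sup-norm diameter $\delta$ that is bounded independently of $T$. Only $O(\log(1/\delta))$ further coordinates matter at scale $\delta$. Hence $s_T(\delta)$ is bounded in $T$, and Assumption 2 holds.

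*Step 4: Its symmetry group.* A symmetry preserves types, so it has the form $(x,c)\mapsto(\gamma_cx,c)$. Fix $t$, and let $\mathbb Y\subseteq\mathbb T$ be the subgroup of values taken by $x_t$ on $X_p$. Edges within a type show that $\gamma_c$ preserves $|x_t-y_t|$. An isometry between subsets of the circle extends to the circle. Therefore
$$
(\gamma_cx)_t=s_cx_t+b_c\qquad\text{for some }s_c\in\{-1,1\},\ b_c\in\mathbb T.
$$
Edges between types give $f(s_0v+b_0-s_1v'-b_1)=f(v-v')$ for all $v,v'\in\mathbb Y$. Taking $v=v'$ shows that the two affine maps agree on $\mathbb Y$. Taking $v'=0$ then gives $f(s_0v)=f(v)$, and hence $s_0v=v$ on $\mathbb Y$.

Thus every symmetry translates both copies of $X_p$ by the same element of $X_p$. Conversely, all such translations are symmetries. Under this identification $\Gamma=X_p$ and $\alpha$ is the shift. By (F3), $h_\Gamma=\log M(p)$. ∎

### A.5 Block Estimators

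For $z:[n]\to[k]$, let $J_z$ be the $n\times n$ matrix that averages within blocks. It is an orthogonal projection of rank at most $k$. The orthogonal projection onto block arrays with partition $z$ is $\Pi_z=J_z\otimes J_z$. Put $\vartheta(x,y)=\int\Phi\,dW(x,y)$, so that $\theta_{ij}^t=\vartheta(S^t\xi_i,S^t\xi_j)$ for $i\ne j$.

**Proof of Theorem 3.4.** *Part 1.* Fix $\delta>0$. Choose a finite partition $P$ such that $\vartheta_P=\mathbb E[\vartheta\mid P\otimes P]$ approximates $\vartheta$ with mean squared error at most $\delta$. Choose $R$ with $h^*<R<\liminf T^{-1}\log k$.

We use the Shannon–McMillan–Breiman theorem without ergodicity. It states that $-T^{-1}$ times the logarithm of the probability of the name of $x$ converges almost everywhere to an invariant function. The average of this function over an invariant set $B$ is the entropy rate of $P$ under $\mu(\cdot\mid B)$. The limit is therefore at most $h^*$ almost everywhere.

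Consequently, the names of probability at least $e^{-RT}$ have total probability $1-o(1)$. For large $n$, there are at most $e^{RT}\le k-1$ of them. Give each such name its own block, and put all other nodes in one last block.

Define $u_{ij}^t=\vartheta_P(S^t\xi_i,S^t\xi_j)$ if neither node lies in the last block, and $u^t_{ij}=0$ otherwise. This is a $k$-block array. The diagonal and the last block contribute $o(1)$ to its error, so $\mathbb E\|u-\theta\|^2\le\delta+o(1)$. Since $\delta$ is arbitrary, Lemma A.4 gives consistency.

*Part 2.* Suppose that a $k$-block estimator with partition $z$ is consistent along a subsequence. Fix a finite partition $P$ and an invariant set $B$ with $\mu(B)>0$. Write $h_B(P)$ for the entropy rate of $P$ under $\mu(\cdot\mid B)$.

For each block $a$ and time $t$, let $\mathcal C_{at}$ be a most frequent value of $P(S^t\xi_i)$ in that block. Let $e_n$ be the expected fraction of pairs $(i,t)$ for which $P(S^t\xi_i)\ne\mathcal C_{z(i)t}$. For frequencies $(\pi_c)$, we have $1-\max_c\pi_c\le\sum_c\pi_c(1-\pi_c)$. Applying Lemma A.5 to the indicators of the cells therefore gives $e_n\to0$.

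Let $I=\{i:\xi_i\in B\}$. Given $I$, the nodes in $I$ are independent with law $\mu(\cdot\mid B)$. The conditional entropy of their names given $I$ is thus at least $n\mu(B)Th_B(P)$.

Given $I$, those names are determined by three objects: the table $\mathcal C$, the restriction of $z$ to $I$, and the array that records the true symbol at each mismatch and is blank elsewhere. Subadditivity and concavity of entropy give
$$
n\mu(B)Th_B(P)\le kT\log|P|+n\mu(B)\log k+nT\big(\eta(e_n)+e_n\log|P|\big).
$$
Divide by $n\mu(B)T$ and use $k=o(n)$. We obtain $h_B(P)\le\limsup T^{-1}\log k$. Taking the supremum over $P$ and $B$ contradicts the hypothesis.

*Part 3.* If $S$ has discrete spectrum, then so does $S\times S$. The orbit $\{\vartheta\circ(S\times S)^t\}_t$ is then precompact in $L^2(\mu\otimes\mu;\ell^2)$. Conditional expectations along an increasing generating sequence of partitions converge to the identity uniformly on compact sets. Hence, for each $\delta>0$, one finite partition $P\otimes P$ approximates every member of this orbit with mean squared error at most $\delta$. Eventually $k\ge|P|$, and Lemma A.4 applies.

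Otherwise, the closed span of the eigenfunctions is $L^2(\mathcal Z)$ for a proper sub-$\sigma$-algebra $\mathcal Z$, the Kronecker factor. Choose a bounded real $g$ such that $f=g-\mathbb E[g\mid\mathcal Z]$ is nonzero, and scale it so that $|f|\le1$. The spectral measure of $f$ has no atoms. By Wiener's lemma,
$$
\kappa_T=\frac1{T^2}\sum_{0\le s,t<T}\langle f\circ S^s,f\circ S^t\rangle^2\longrightarrow0 .
$$
The vectors $v_i=T^{-1/2}(f(S^t\xi_i))_{t<T}$ satisfy $\mathbb E\langle v_i,v_j\rangle^2=\kappa_T$ for $i\ne j$. By Lemma A.3, every random partition $z$ satisfies
$$
\mathbb E\frac1n\sum_i\|v_i-(J_zv)_i\|^2\ge\|f\|_2^2-\frac kn-\sqrt{k\kappa_T}.
$$
If $T$ grows fast enough that $k\kappa_T\to0$, the right side has a positive limit. Lemma A.5 then rules out consistency. ∎

**Lemma A.3.** *Let $v_1,\ldots,v_n$ be random vectors in the unit ball of a real Hilbert space, with $\mathbb E\langle v_i,v_j\rangle^2\le\kappa$ for $i\ne j$. Then*
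$$
\mathbb E\max_{z:[n]\to[k]}\frac1n\sum_i\|(J_zv)_i\|^2\le\frac kn+\sqrt{k\kappa}.
$$

**Proof.** The sum is the trace of $J_z$ times the Gram matrix of the vectors. The diagonal of the Gram matrix contributes at most $\operatorname{tr}J_z\le k$. Since $\|J_z\|_F\le\sqrt k$, the remainder contributes at most $\sqrt k\,(\sum_{i\ne j}\langle v_i,v_j\rangle^2)^{1/2}$. This bound does not depend on $z$, and Jensen's inequality finishes the proof. ∎

**Lemma A.4.** *Let $T\to\infty$ and $k=o(n)$. If $\mathbb E\min_z\|\theta-\Pi_z\theta\|^2\to0$, then $\hat\theta$ is consistent.*

**Proof.** Put $\bar\lambda=\mathbb E[\lambda\mid\xi]$. It differs from $\theta$ only in the truncated coordinates, so
$$
\|\bar\lambda-\theta\|^2\le\frac1T\sum_{t<T}\sum_{m>T-t}4^{-m}\le\frac1{9T}.
$$

Let $e=\lambda-\bar\lambda$ and $\zeta=\max_z\|\Pi_ze\|$. The vectors $v_i=(nT)^{-1/2}(e_{ij}^t)_{j,t}$ lie in the unit ball. Given $\xi$, the inner product of two distinct $v_i$ is $1/n$ times a sum of $n-2$ independent centered variables bounded by one. Projecting in the second node index can only decrease the norm. Lemma A.3 with $\kappa=1/n$ therefore gives
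$$
\mathbb E\zeta^2\le k/n+\sqrt{k/n}\longrightarrow0 .
$$

We have $\hat\theta=\Pi_{\hat z}\lambda$, where $\hat z$ maximizes $\|\Pi_z\lambda\|$. Thus $\|\Pi_{\hat z}\bar\lambda\|\ge\|\Pi_z\bar\lambda\|-2\zeta$ for every $z$. Since $\|\bar\lambda\|\le1$, Pythagoras' theorem yields
$$
\|\hat\theta-\bar\lambda\|^2\le\min_z\|\bar\lambda-\Pi_z\bar\lambda\|^2+4\zeta+\zeta^2 .
$$
The three displays prove the lemma. ∎

**Lemma A.5.** *Suppose that a block estimator $\tilde\theta$ with partition $z$ is consistent along a sequence with $n,T\to\infty$. Then, along that sequence, every bounded measurable $f$ on $\Omega$ satisfies*
$$
[f]^2:=\limsup\ \mathbb E\frac1{nT}\sum_{t<T}\big\|(\mathrm{Id}-J_z)\big(f(S^t\xi_i)\big)_{i\le n}\big\|_2^2=0 .
$$

**Proof.** The functional $[\,\cdot\,]$ is a seminorm bounded by the $L^2(\mu)$ norm, and it vanishes on constants. It is invariant under composition with $S^{\pm1}$, which changes only one term at each end of the time sum. A product of block-constant vectors is block-constant, so
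$$
[fg]\le\|f\|_\infty[g]+\|g\|_\infty[f].
$$
Hence the bounded functions with $[f]=0$ form an $S$-invariant algebra, closed under bounded almost-everywhere convergence.

Let $\varphi$ indicate that the word $w$ starts at time zero, let $g$ be bounded, and put $f=W_\varphi g$. Conditioning on $\xi_i$ shows that
$$
\frac{2^{|w|}}n\sum_j(\theta_{ij}^t)_w\,g(S^t\xi_j)
$$
approximates $f(S^t\xi_i)$ with mean squared error $O(1/n)$, uniformly in $i$ and $t$.

Replace $\theta$ by $\tilde\theta$ in this expression. The result depends on $i$ only through $z(i)$. By Cauchy–Schwarz, the mean squared change, averaged over $i$ and $t$, is at most $4^{|w|}\|g\|_\infty^2\,\mathbb E\|\tilde\theta-\theta\|^2$. Thus $[f]=0$.

By (1), we have $W_{\varphi\circ\sigma^t}g=\big(W_\varphi(g\circ S^{-t})\big)\circ S^t$. The algebra therefore contains all the generating functions in Definition 2.1. The functional monotone class theorem completes the proof. ∎

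## B Proofs for the Examples in Section 4

**Proof of Proposition 4.1.** Let $\mu$ be the law of the membership process, let $\Omega\subseteq\{1,\ldots,K\}^{\mathbb Z}$ be its support, and let $S$ be the shift. The finitely many positive matrices $R_{ab}$ contract total variation by a common factor less than one. Each pair of membership sequences therefore defines a unique two-sided edge law, which depends continuously on the pair. Uniqueness gives (1).

Under $W(x,y)$, both edge states have positive probability at every time. This law therefore determines every matrix $R_{x_ty_t}$. If $x_t\ne x_t'$, choose $b$ with $R_{x_tb}\ne R_{x_t'b}$, and choose $y\in\Omega$ with $y_t=b$. Then $W(x,y)\ne W(x',y)$, so rows are distinct.

For small $\varepsilon_0$, the sequences in a set of $d_T$-diameter at most $\varepsilon_0$ agree at times $0,\ldots,T-1$. They can be $\delta$-separated only through a bounded number of coordinates next to this interval. Thus $s_T(\delta)$ is bounded in $T$, and Assumption 2 holds. Since $\Omega$ is totally disconnected, Theorems 3.2 and 3.3 give the expansion. ∎

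**Proof of (2).** Label the blocks by $\pm1$. We have $h_E=(\eta(p)+\eta(p'))/2$ and, by ergodicity, $h_V=h^*=\eta(r)$.

A symmetry preserves every product $x_ty_t$. It therefore multiplies all membership sequences by one fixed sign sequence $s$. If $s_t\ne s_{t+1}$, it changes the switching probability at that step from $r$ to $1-r$. For $r\ne1/2$, only the two constant sign sequences preserve $\mu$, so $h_\Gamma=0$. For $r=1/2$, every sign sequence preserves $\mu$. Then $\alpha$ is the full shift on two symbols, and $h_\Gamma=\log2$. ∎

## C Additional Technical Considerations

We show that the remainder in Theorem 3.1 is optimal, and that entropy expansiveness cannot simply be dropped from Theorem 3.2.

**Proposition C.1.** *For every sequence $1\le b_n=o(n)$, there is a graphon satisfying all of Assumption 2 except entropy expansiveness, with $h_V<\infty$ and trivial $\Gamma$, such that $\Delta_n\ge b_n$ for all large $n$.*

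**Proof.** Give each node labels that are independent over time, with $\mathbb P(Z=a)=2^{-a}$ for $a\ge1$. Let $(p_a)$ increase strictly in $[1/4,3/4]$ to a limit $p_\infty$. Given the labels, join nodes labeled $a$ and $b$ with probability $p_ap_b$, independently over edges and times.

On the compact space $(\{1,2,\ldots\}\cup\{\infty\})^{\mathbb Z}$, the label law has full support and the graphon is continuous. The law $W(x,x)$ determines $x$, so rows are distinct and $\Gamma$ is trivial. Also, $h_V=H(Z)=2\log2$.

The snapshots are independent. Hence $h_n-\binom n2h_E$ is the mutual information between one snapshot and the $n$ labels at that time. Truncating the labels at $a$ changes each edge law by Kullback–Leibler divergence at most $C(p_\infty-p_a)^2$, for an absolute constant $C$. By the chain rule, this mutual information is at most
$$
nH(Z\wedge a)+Cn^2(p_\infty-p_a)^2 .
$$
The geometric law satisfies $H(Z)-H(Z\wedge a)=2^{1-a}H(Z)\ge2^{1-a}$. Therefore
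$$
\Delta_n\ge n2^{1-a}-Cn^2(p_\infty-p_a)^2 .
$$

Choose $a_n\to\infty$ with $n2^{-a_n}\ge b_n$ for large $n$. Each value of $a_n$ occurs only finitely often, so we may choose $(p_a)$ with $p_\infty-p_{a_n}\le n^{-2}$ for all $n$. Then $\Delta_n\ge2b_n-o(1)\ge b_n$ for large $n$. ∎
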